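\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Robust packing and covering with convex and geometrically convex
uncertainty in a nearly optimal number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Linear constraints with uncertain nonnegative coefficients lead to semi-infinite
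packing and covering systems. We show that such systems can be solved at a rate
that does not depend on the uncertainty. Each packing constraint may have any
compact convex uncertainty set whose coordinatewise maxima are known within a
factor of two. Each covering constraint may have any compact positive set that
becomes convex after taking logarithms. The positivity-preserving sets of Tanaka,
Li, Yamanaka, Fukuda and Yamashita are convex in both senses. For a feasible
system with $N$ coefficients, our deterministic method satisfies all constraints
in all scenarios, up to relative error $\eps$, after
$O(\eps^{-1}\ln^8(N/\eps))$ rounds. In a round, each constraint solves at most one
convex problem involving its own uncertainty set and exchanges numbers with its
variables. The bound is independent of the magnitudes of the data and of the size
and shape of the sets. It is optimal up to the logarithmic factor among methods
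with this communication pattern. For separable sets, including the model of Tanaka
et al.\ with a diagonal matrix and an $\ell_p$-norm, the total number of
real-number operations is nearly linear in $N/\eps$ at every uncertainty level.\\

\noindent\textbf{Keywords:} Robust optimization, positive-valued parameters,
packing and covering, geometric convexity, width-independent algorithms.\\

\noindent\textbf{Mathematics subject classification:} 90C17, 90C34, 90C06, 68W15
\end{abstract}

\section{Introduction}\label{sect:intro}

In robust optimization, a constraint must hold for every parameter value in an
uncertainty set. A model is usually called tractable when this infinite family of
inequalities has a finite convex reformulation~\cite{BN98,BS04,BHV15}. The
reformulation can, however, destroy the structure that made the nominal problem
easy. For large problems, one would like to know how much computation the
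uncertainty really adds.

Tanaka, Li, Yamanaka, Fukuda and Yamashita~\cite{Tan26} recently introduced an
uncertainty set for positive-valued parameters, built from the function
$g(t)=t-\ln t-1$. It stays in the positive orthant at every uncertainty level
$\tau$, and its robust counterpart is a convex problem with logarithmic terms.
They left two questions: how to design algorithms for this counterpart, and what
happens for other convex functions $g$. We address both for linear constraints
with nonnegative coefficients and variables, that is, for packing constraints
$a^\T x\le1$ and covering constraints $c^\T x\ge1$.

First-order methods for robust problems are given in~\cite{BHKM15,HK18,PS21}.
Their iteration bounds grow polynomially with diameters and Lipschitz constants.
For relative accuracy this is a serious loss, since the coefficients in the model
of~\cite{Tan26} can be exponentially small in $\tau$.

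On the other hand, deterministic packing and covering problems admit
\emph{width-independent} methods, whose bounds do not involve the magnitudes of the
data. This line began with~\cite{LN93} and was extended to mixed systems
in~\cite{You01}. Up to logarithmic factors, $\eps^{-3}$ parallel iterations suffice
for mixed systems~\cite{MRWZ16}, and randomized time $N/\eps$ suffices for pure
packing or covering~\cite{AO19}. Width-dependent methods and oracle lower bounds
are studied in~\cite{BSW19,DK26}. These results do not transfer directly to robust
systems. Discretizing an uncertainty set generally takes exponentially many
scenarios, so the logarithmic factors become polynomial. Dualizing it introduces
negative coefficients and nonlinear terms. Generating scenarios one at a time, as
in~\cite{GK07}, gives iteration bounds that are at least linear in the number of
variables.

In this paper, we prove that width independence survives uncertainty. We allow
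arbitrary compact convex sets in the packing constraints, given their
coordinatewise maxima within a factor of two. In the covering constraints we
require geometric convexity, which the model of~\cite{Tan26} turns out to have.
Under these conditions, stated in Assumption~\ref{as:main}, a feasible system is
solved to relative accuracy $\eps$ in $O(\eps^{-1}\ln^8(N/\eps))$ rounds of
constraint-wise convex subproblems (Theorem~\ref{thm:main}). The uncertainty sets
are not shrunk in this guarantee. We know of no earlier bound for such systems that
is polylogarithmic in $N$ and independent of the sets, even for constant $\eps$.
Every method in which constraints communicate only with their own variables needs
order $1/\eps$ rounds, even without uncertainty (Proposition~\ref{prop:lower}).
Thus uncertainty raises the worst-case number of rounds by at most a
polylogarithmic factor. For separable sets we also solve the subproblems in nearly
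linear time (Theorem~\ref{thm:time}).

Our approach expresses each covering constraint through a probability vector and
applies a Bregman proximal point method~\cite{Eck93} to the resulting game. The use
of one regularizer for both players, with one player's entropy weighted by the
other player's variable, is due to Sherman~\cite{She17}; see also~\cite{CST21}, and
\cite{CGS25} for its use with convex subproblems in multicommodity flow. Our
variables resemble the spending variables of Fisher markets~\cite{BDX11}, and the
innermost iteration is an alternating minimization in the sense of~\cite{CT84}. The
additional ingredient is a logarithmic regularizer for the packing scenarios,
weighted by the spending of the covering constraints. Its estimates hold for every
convex uncertainty set.

The remaining sections are arranged as follows. Section~\ref{sect:pre} states the
problem and the model of computation. Section~\ref{sect:ref} gives the
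reformulation and the regularizer. Section~\ref{sect:method} presents the method
and proves the main theorem. Section~\ref{sect:app} treats separable sets and
coefficients of arbitrary sign, and Section~\ref{sect:conc} concludes.

\section{Preliminaries}\label{sect:pre}

We first fix the notation and the class of problems. We then check that the
positive-valued model belongs to this class, and give the lower bound.

\subsection{Basic definitions and notation}

The all-ones vector is $e$. Inequalities, products, square roots, $\ln$ and $\exp$
of vectors are taken entrywise, and $0\ln0=0$. When a vector indexed by
$S\subseteq\{1,\dots,n\}$ is combined with a vector in $\R^n$, only the entries in
$S$ are used. We often use the following optimality condition. If $w$ minimizes
$\varphi+\chi$ over a convex set, where $\varphi$ is proper convex and $\chi$ is
differentiable, then
\begin{equation}\label{eq:opt}
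 \varphi(w)-\varphi(w')\le\nabla\chi(w)^\T(w'-w)
 \quad\text{for all $w'$ in the set.}
\end{equation}

\subsection{Robust packing and covering systems}

Let $I$ and $K$ be disjoint nonempty finite sets. We look for $x\in\R^n_+$ such that
\begin{equation}\label{prob}\tag{RPC}
 a^\T x\le1\quad\forall a\in U_i,\ i\in I,
 \qquad
 c^\T x\ge1\quad\forall c\in V_k,\ k\in K.
\end{equation}
We call $i$ a packing row and $k$ a covering row. They involve nonempty sets of
variables $S_i$ and $S_k$, and $N\coloneqq\sum_i|S_i|+\sum_k|S_k|$.

\begin{dfn}
A vector $x\ge0$ is an $\eps$-solution of~\eqref{prob} if $a^\T x\le1+\eps$ and
$c^\T x\ge1-\eps$ for all $a\in U_i$, $c\in V_k$, $i\in I$ and $k\in K$.
\end{dfn}

\begin{assum}\label{as:main}
The data satisfy the following conditions.
\begin{enumerate}
\item[(i)] Each $U_i\subset\R_+^{S_i}$ is nonempty, compact and convex.
\item[(ii)] Each $V_k\subset\R_{++}^{S_k}$ is nonempty and compact, and for all
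$c,c'\in V_k$ there is $c''\in V_k$ with $c''\le\sqrt{cc'}$.
\item[(iii)] Every variable occurs in a packing row, and we are given numbers
$\mu_{ij}>0$ with $\mu_{ij}/2\le\max_{a\in U_i}a_j\le\mu_{ij}$ for $j\in S_i$.
\end{enumerate}
\end{assum}

The last requirement in~(ii) holds if $V_k$ is geometrically convex, meaning that
$\ln V_k$ is convex. A variable in no packing row can be made large and removed
together with its covering rows, so the first part of~(iii) is harmless.

\subsection{The positive-valued uncertainty model}

For $a^0\in\R^m_{++}$, $\tau\ge0$ and $A\in\R^{m\times m}$, the set proposed
in~\cite{Tan26} is
\[
 \Omega(a^0,\tau,A)=\{\diag(a^0)\xi\mid \xi\in\R^m_{++},\ \exists\eta\in\R^m:\
 g(\xi_j)\le\eta_j\ (j=1,\dots,m),\ \|A\eta\|\le\tau\}.
\]

\begin{prop}\label{prop:omega}
Let $A$ be nonsingular, let the norm be arbitrary, and let $B$ be a nonnegative
matrix with $m$ columns and no zero row. Then $B\,\Omega(a^0,\tau,A)$ satisfies both
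(i) and (ii) of Assumption~\ref{as:main}.
\end{prop}
\begin{proof}
The admissible vectors $\eta$ form a compact convex set. The function $g$ is convex
and tends to infinity at $0$ and at $\infty$. Hence $\Omega$ is a compact convex
subset of $\R^m_{++}$, and it contains $a^0$. The inequality
$g(\sqrt{tt'})\le(g(t)+g(t'))/2$ shows that $\sqrt{aa'}\in\Omega$ for
$a,a'\in\Omega$. Finally, $B\sqrt{aa'}\le\sqrt{(Ba)(Ba')}$ by the Cauchy--Schwarz
inequality.
\end{proof}

\begin{example}
Positive boxes satisfy~(ii). So do the images of ellipsoids under $\exp$, which are
the usual confidence regions for correlated lognormal parameters. Budgeted sets
need not satisfy it. For $0<t<1$, the set $\{c\in[t,1]^2\mid c_1+c_2\ge1+t\}$
contains $(1,t)$ and $(t,1)$, but no point below $(\sqrt t,\sqrt t)$.
\end{example}

\subsection{Necessity of order $1/\eps$ rounds}

In a \emph{round}, each variable sends $O(1)$ real numbers to each row containing
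it. Each row then computes locally and returns $O(1)$ numbers to each of its
variables. All rows and variables know $N$ and $\eps$, but the data of a row are
initially known only to that row. At the end, each variable outputs its own value.
The following is the usual locality argument on a path.

\begin{prop}\label{prop:lower}
Let $0<\eps<1/4$. A method that returns an $\eps$-solution of every feasible system
needs at least $1/(4\eps)-3$ rounds, even for singleton uncertainty sets and
$N=O(1/\eps)$.
\end{prop}
\begin{proof}
Let $l$ be the largest even integer with $(l+1)\eps<1/4$. For $t\in\{1/4,3/4\}$,
consider the equations $x_0/t=1$ and $x_{j-1}+x_j=1$, $j=1,\dots,l$, each written as
a packing row and a covering row. Both systems are feasible. An $\eps$-solution has
$|x_l-t|\le(l+1)\eps<1/4$, so the output $x_l$ determines $t$. After $l$ rounds or
fewer, no information about $t$ has reached this variable. Finally,
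$l\ge1/(4\eps)-3$.
\end{proof}

\section{A logarithmic reformulation}\label{sect:ref}

In this section, we construct a gap function that certifies approximate
feasibility, and a convex regularizer adapted to it. From now on,
Assumption~\ref{as:main} holds and $0<\eps\le1/2$. We set
\[
 \delta\coloneqq\Bigl(\frac{\eps}{10N}\Bigr)^3,\qquad
 L\coloneqq\ln\frac1\delta,\qquad q\coloneqq1-\frac1L .
\]
Then $L\ge11$, $2N^2\delta\le1$ and $13NL\delta\le\eps/10$. We call a quantity
\emph{moderate} if its absolute value is at most $\delta^{-O(1)}$.

\subsection{Derivation of the dual expression}

We rescale the variable $x_j$ by $\max_i\mu_{ij}$. After this, $U_i\subseteq[0,1]^{S_i}$,
and each variable has a coefficient of at least $1/2$ in some packing scenario. In
particular, every feasible point satisfies $x\le2e$. Define
\begin{align*}
 W_k&\coloneqq\{v\in[-L,L]^{S_k}\mid\exp(v)\ge c\text{ for some }c\in V_k\},
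 \qquad \sigma_k(\pi)\coloneqq\min_{v\in W_k}\pi^\T v,\\
 \gamma_i(\alpha_i)&\coloneqq\min\{w\in[0,1]\mid\alpha_i\in\delta e+wU_i\},
 \qquad \gamma(\alpha)\coloneqq\sum_i\gamma_i(\alpha_i),
\end{align*}
where $\gamma_i=+\infty$ if no such $w$ exists. Each $\gamma_i$ is closed and convex.
Each $W_k$ is compact and, by Assumption~\ref{as:main}(ii), closed under midpoints.
Hence it is convex.

If $W_k$ is empty, every scenario of row $k$ has an entry above $1/\delta$, and every
$x\ge\delta e$ satisfies the row. Such rows take no further part in the method, and
sums over $k$ run over the remaining rows. For these, $\sigma_k$ is concave and
$L$-Lipschitz in the $\ell_1$-norm.

\begin{lemma}\label{lem:dual}
Let $x\ge0$ have a positive entry in $S_k$. Then
\[
 \ln\min_{v\in W_k}\exp(v)^\T x
 =\max_\pi\Bigl\{\sigma_k(\pi)+\sum_{j:\pi_j>0}\pi_j\ln\frac{x_j}{\pi_j}\Bigr\},
\]
where $\pi$ ranges over the probability vectors on $S_k$ that vanish where $x$ does.
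\end{lemma}
\begin{proof}
By Jensen's inequality, $\ln(\exp(v)^\T x)$ is the maximum over these $\pi$ of
$\pi^\T v+\sum_j\pi_j\ln(x_j/\pi_j)$. This function is continuous, affine in $v$ and
concave in $\pi$. Since $W_k$ is compact and convex, the minimax theorem applies.
\end{proof}

Let $\Delta_k\coloneqq\{\pi\in\R^{S_k}\mid\pi\ge\delta e,\ e^\T\pi=1\}$. Our state
space $Z$ is the convex set of all $z=(y,\pi,\alpha)$ with
\[
 y_k\in[\delta,1],\qquad\pi_k\in\Delta_k,\qquad\alpha_i\in[\delta,2]^{S_i}.
\]
With a state we associate
\begin{equation}\label{eq:psx}
 p_j\coloneqq\delta+\sum_ky_k\pi_{kj},\qquad s_j\coloneqq\sum_i\alpha_{ij},\qquad
 x_j\coloneqq\frac{p_j}{s_j},
\end{equation}
where the sums run over the rows containing $j$. One may think of covering row $k$
as dividing a budget $y_k$ in the proportions $\pi_k$. The packing rows set the
price $s_j$, and $x_j$ is the quantity bought. We have $\delta\le p_j\le N$ and
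$\delta\le s_j\le2N$, so $|\ln x_j|\le2L$. A superscript on a state carries over to
all associated quantities.

For a state $z$ and a probability vector $\pi'$, put
\[
 M_k(\pi';z)\coloneqq\sigma_k(\pi')+\pi'^\T(\ln x-\ln\pi_k),\qquad
 m_k\coloneqq M_k(\pi_k;z).
\]
The function $M_k(\cdot;z)$ is $4L$-Lipschitz in the $\ell_1$-norm, and $|m_k|\le4L$.
For states $z,z^\circ$ at which $\gamma$ is finite, the \emph{gap function} is
\begin{equation}\label{eq:gap}
 G(z,z^\circ)\coloneqq\sum_k\bigl(y_kM_k(\pi_k^\circ;z)-y_k^\circ m_k\bigr)
 +\gamma(\alpha)-\gamma(\alpha^\circ)+x^\T(s^\circ-s).
\end{equation}
We call $z^\circ\in Z$ a \emph{test state} if $\gamma(\alpha^\circ)<\infty$ and
$\sum_ky_k^\circ\le2$.

\begin{prop}\label{prop:gap}
Suppose that~\eqref{prob} is feasible.
\begin{enumerate}
\item[(i)] For each $i$ and $a\in U_i$, there is a test state $z^\circ$ such that
$G(z,z^\circ)\ge a^\T x-1-\eps/10$ for all $z\in Z$ with $\gamma(\alpha)<\infty$.
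\item[(ii)] For each $k$ and $v\in W_k$, there is a test state $z^\circ$ such that
$G(z,z^\circ)\ge1-\exp(v)^\T x-\eps/10$ for all such $z$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $x^*$ be feasible. By Lemma~\ref{lem:dual}, there are probability vectors
$\pi_k^*$ with $\sigma_k(\pi_k^*)\ge\sum_j\pi^*_{kj}\ln(\pi^*_{kj}/x^*_j)$. Using
$\ln t-1\ge-1/t$, we obtain
\[
 M_k(\pi_k^*;z)-1\ge\sum_{j:\pi_{kj}^*>0}\pi^*_{kj}
 \Bigl(\ln\frac{\pi_{kj}^*x_j}{\pi_{kj}x_j^*}-1\Bigr)
 \ge-\sum_j\pi_{kj}\frac{x_j^*}{x_j}.
\]
Multiplying by $y_k$ and summing gives
\[
 \sum_ky_k\bigl(M_k(\pi_k^*;z)-1\bigr)\ge-\sum_jp_j\frac{x_j^*}{x_j}
 =-s^\T x^*\ge-\gamma(\alpha)-2N\delta,
\]
because $\alpha_i^\T x^*\le\gamma_i(\alpha_i)+2\delta|S_i|$. Put
$\pi_k^\circ\coloneqq(1-\delta|S_k|)\pi_k^*+\delta e\in\Delta_k$. Then
$\|\pi_k^\circ-\pi_k^*\|_1\le2\delta|S_k|$. Since $x^\T s=n\delta+\sum_ky_k$ and
$n\le N$, it follows that
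\[
 G(z,z^\circ)\ge x^\T s^\circ-\gamma(\alpha^\circ)-\sum_ky_k^\circ m_k-9NL\delta
\]
for any choice of $y^\circ$ and $\alpha^\circ$.

For~(i), take $\alpha_i^\circ=\delta e+a$ in the given row, and set all other entries
of $\alpha^\circ$ and $y^\circ$ to $\delta$. Then $x^\T s^\circ\ge a^\T x$ and
$\gamma(\alpha^\circ)\le1$. For~(ii), take $y_k^\circ=1$ in the given row, and set all
other entries to $\delta$. Then $\gamma(\alpha^\circ)=0$, and Lemma~\ref{lem:dual}
gives $m_k\le\ln(\exp(v)^\T x)\le\exp(v)^\T x-1$. In both cases, the entries
$y_k^\circ=\delta$ contribute at most $4NL\delta$ in absolute value, and
$13NL\delta\le\eps/10$.
\end{proof}

Both lower bounds are affine in $x$. It is therefore enough to produce a sequence of
states whose average gap is small against every test state.

\subsection{A convex regularizer}

Let $\kappa\ge400$ be an absolute constant, to be fixed in Lemma~\ref{lem:contr}.
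Put $C_1\coloneqq\kappa^2L^4$, $C_2\coloneqq\kappa L^2$, and
\[
 \nu_j\coloneqq\frac1q\ln\sum_i\alpha_{ij}^q,\qquad
 \rho_{ij}\coloneqq\frac{\alpha_{ij}^q}{\sum_{i'}\alpha_{i'j}^q},\qquad
 \ell_j\coloneqq4L\nu_j-\ln s_j,\qquad
 \beta_k\coloneqq C_2\ln\pi_k-\ell.
\]
On $Z$ we have $|\nu_j|\le L$, $|\ell_j|\le5L^2$ and $|\beta_{kj}|\le2\kappa L^3$.
The regularizer is
\begin{equation}\label{eq:reg}
 \omega(z)\coloneqq C_1\sum_k(y_k\ln y_k-y_k)+C_2\sum_ky_k\,\pi_k^\T\ln\pi_k
 -\sum_jp_j\ell_j .
\end{equation}
Its partial derivatives are
\begin{equation}\label{eq:grad}
 \frac{\partial\omega}{\partial y_k}=C_1\ln y_k+\pi_k^\T\beta_k,\quad
 \nabla_{\pi_k}\omega=y_k(\beta_k+C_2e),\quad
 \frac{\partial\omega}{\partial\alpha_{ij}}=x_j-\frac{4Lp_j\rho_{ij}}{\alpha_{ij}}.
\end{equation}
We write $D(z',z)\coloneqq\omega(z')-\omega(z)-\nabla\omega(z)^\T(z'-z)$. Below, dots
denote derivatives along a line segment traversed at constant velocity.

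\begin{lemma}\label{lem:deriv}
Let $\theta_j\coloneqq\bigl(\sum_i\rho_{ij}(\dot\alpha_{ij}/\alpha_{ij})^2\bigr)^{1/2}$.
Then
\[
 |\dot\nu_j|\le\theta_j,\qquad-\ddot\nu_j\ge\frac{\theta_j^2}{L},\qquad
 \Bigl(\frac{\dot s_j}{s_j}\Bigr)^2\le3\theta_j^2,\qquad
 |\dot\ell_j|\le5L\theta_j,\qquad-\ddot\ell_j\ge\theta_j^2 .
\]
\end{lemma}
\begin{proof}
Differentiation gives $\dot\nu_j=\sum_i\rho_{ij}\dot\alpha_{ij}/\alpha_{ij}$ and
$-\ddot\nu_j=(1-q)\theta_j^2+q\dot\nu_j^2$, which prove the first two bounds. The
numbers $t_i=\alpha_{ij}/s_j$ sum to one, so $\sum_it_i^q\le N^{1/L}\le3$. Hence
$\rho_{ij}\ge t_i^q/3\ge t_i/3$. The third bound follows by applying Jensen's
inequality to $\dot s_j/s_j=\sum_it_i\dot\alpha_{ij}/\alpha_{ij}$. The last two follow
from $\dot\ell_j=4L\dot\nu_j-\dot s_j/s_j$ and
$\ddot\ell_j=4L\ddot\nu_j+(\dot s_j/s_j)^2$.
\end{proof}

Let $z^0$ be the state with $y_k=\delta$, uniform $\pi_k$, and $\alpha_{ij}=1$.

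\begin{lemma}\label{lem:convex}
The function $\omega$ is convex on $Z$. Moreover, $D(z^\circ,z^0)=O(\kappa^2L^5)$ for
every test state $z^\circ$.
\end{lemma}
\begin{proof}
Along a segment in $Z$ we have $e^\T\dot\pi_k=0$. Put
\[
 Q_1\coloneqq\Bigl(\sum_k\frac{\dot y_k^2}{y_k}\Bigr)^{1/2},\qquad
 Q_2\coloneqq\Bigl(\sum_{k,j}\frac{y_k\dot\pi_{kj}^2}{\pi_{kj}}\Bigr)^{1/2}.
\]
Since $\ddot p_j=2\sum_k\dot y_k\dot\pi_{kj}$, we get
\[
 \ddot\omega=C_1Q_1^2+C_2Q_2^2+2\sum_{k,j}\dot y_k\dot\pi_{kj}\beta_{kj}
 -\sum_j(2\dot p_j\dot\ell_j+p_j\ddot\ell_j).
\]
The Cauchy--Schwarz inequality gives $\sum_{k,j}|\dot y_k\dot\pi_{kj}|\le Q_1Q_2$ and
\[
 \sum_j\frac{\dot p_j^2}{p_j}\le\sum_{k,j}y_k\pi_{kj}
 \Bigl(\frac{\dot y_k}{y_k}+\frac{\dot\pi_{kj}}{\pi_{kj}}\Bigr)^2=Q_1^2+Q_2^2 .
\]
By Lemma~\ref{lem:deriv},
$-2\dot p_j\dot\ell_j-p_j\ddot\ell_j\ge p_j\theta_j^2-10L|\dot p_j|\theta_j
\ge-25L^2\dot p_j^2/p_j$. Therefore
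\[
 \ddot\omega\ge\tfrac12C_1Q_1^2+\tfrac12C_2Q_2^2-4\kappa L^3Q_1Q_2
 \ge(\kappa^{3/2}-4\kappa)L^3Q_1Q_2\ge0 .
\]

For the second claim, write
$\omega=\sum_ky_k\bigl(C_1(\ln y_k-1)+\pi_k^\T\beta_k\bigr)-\delta\sum_j\ell_j$.
Both $z^0$ and $z^\circ$ have $\sum_ky_k\le2$. Hence $\omega(z^0)$, $\omega(z^\circ)$ and
the $y$-part of $\nabla\omega(z^0)^\T(z^\circ-z^0)$ are $O(C_1L)$.
By~\eqref{eq:grad} and $p_j^0\le N\delta$, the $\pi$-part is $O(N\delta\kappa L^3)$
and the $\alpha$-part is $O(N^2\delta L)$.
\end{proof}

All coordinates of a state lie in $[\delta,2]$. Consequently $x$, $\ln x$, $\ell$,
$\beta_k$, $m_k$ and $D(z^\circ,\cdot)$ have moderate Lipschitz constants on $Z$,
uniformly in $z^\circ\in Z$ and in the uncertainty sets.

\section{The method and its properties}\label{sect:method}

In this section, we compute a proximal step from a given state $z^-\in Z$ and then
iterate it. Apart from the initial test of whether $W_k$ is empty, the uncertainty
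sets enter only through three convex \emph{row problems}. These are the evaluation
of $\sigma_k$ and the two problems
\begin{align}
 &\min_{\alpha_i}\ \ \gamma_i(\alpha_i)+b^\T\alpha_i-r^\T\ln\alpha_i,\label{eq:rowP}\\
 &\min_{\pi\in\Delta_k}\ (C_2+1)\,\pi^\T\ln\pi-\sigma_k(\pi)-b^\T\pi.\label{eq:rowC}
\end{align}
In every call, $r>0$ and all $b_j$, $r_j$ and $1/r_j$ are moderate. Solving a row
problem \emph{to accuracy $\zeta$} means returning the value of $\sigma_k$ within
$\zeta$, or a point of $[\delta,2]^{S_i}$ or $\Delta_k$ within Euclidean distance
$\zeta$ of the minimizer.

We say that a vector is \emph{computable in $O(R)$ rounds} if, for every constant
$h$, it can be approximated within $\delta^h$ in $O(R)$ rounds. Here each row solves
at most one row problem per round, to accuracy $\delta^{h'}$, and both $h'$ and the
constant in $O(R)$ depend only on $h$.

\subsection{The packing step}

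Let $\varphi(\alpha)\coloneqq\gamma(\alpha)-\nabla_\alpha\omega(z^-)^\T\alpha$. For
$p\in[\delta,N]^n$, let $\alpha(p)$ be the minimizer of
\begin{equation}\label{eq:Phi}
 \Phi_p(\alpha)\coloneqq\varphi(\alpha)-4L\sum_jp_j\nu_j(\alpha).
\end{equation}
The domain of $\gamma$ is compact and has all entries in $[\delta,2]$. By
Lemma~\ref{lem:deriv}, $\Phi_p$ is strongly convex there with modulus
$\delta^{O(1)}$, so $\alpha(p)$ is well defined.

\begin{lemma}\label{lem:pack}
The vector $\alpha(p)$ is computable in $O(L^2)$ rounds.
\end{lemma}
\begin{proof}
Each variable $j$ keeps a probability vector $(w_{ij})_i$ on its packing rows,
initially uniform. In one iteration the rows compute the minimizer $\alpha$ of
\[
 \varphi(\alpha)-4L\sum_{i,j}p_jw_{ij}\ln\alpha_{ij},
\]
which splits into problems of the form~\eqref{eq:rowP}. The variables then set
$w^+\coloneqq\rho(\alpha)$.

Let $\alpha^*=\alpha(p)$ and $t_{ij}=\alpha^*_{ij}/\alpha_{ij}$. Put
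$E_j(w)\coloneqq\sum_i\rho^*_{ij}\ln(\rho^*_{ij}/w_{ij})\ge0$ and
$E\coloneqq\sum_jp_jE_j$. By~\eqref{eq:opt},
\[
 \varphi(\alpha)-\varphi(\alpha^*)\le-4L\sum_{i,j}p_jw_{ij}(t_{ij}-1).
\]
Jensen's inequality and the identity
$\ln(\rho^*_{ij}/w_{ij}^+)=q(\ln t_{ij}-\nu_j^*+\nu_j)$ give
\[
 \sum_iw_{ij}(t_{ij}-1)\ge\ln\sum_iw_{ij}t_{ij}
 \ge\sum_i\rho_{ij}^*\ln t_{ij}-E_j(w)
 =\frac{E_j(w^+)}q-E_j(w)+\nu_j^*-\nu_j .
\]
Combining these inequalities, we obtain
\begin{equation}\label{eq:em}
 0\le\Phi_p(\alpha)-\Phi_p(\alpha^*)\le4L\bigl(E(w)-E(w^+)/q\bigr).
\end{equation}
In particular, $E(w^+)\le qE(w)$.

An error $\zeta$ in the row problems changes each $\ln w_{ij}^+$ by at most
$2\zeta/\delta$, and hence $E(w^+)$ by at most $2N^2\zeta/\delta$. Initially
$E\le N^2L$. After $l$ iterations we thus have $E\le q^lN^2L+2N^2L\zeta/\delta$. This
is below any fixed power of $\delta$ for a suitable $l=O(L^2)$ and
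$\zeta=\delta^{O(1)}$. The claim follows from~\eqref{eq:em} and strong convexity.
\end{proof}

Individual entries of $\alpha(p)$ may react strongly to a change in $p$. The next
lemma bounds the reaction in a weighted mean square, for all convex sets $U_i$.

\begin{lemma}\label{lem:sens}
Let $\alpha=\alpha(p)$, $\alpha'=\alpha(p')$ and $\underline p_j=\min\{p_j,p_j'\}$.
There are numbers $J_j\ge0$ such that
\[
 |\nu_j-\nu_j'|\le J_j,\qquad|\ln s_j-\ln s_j'|\le2J_j,\qquad
 \sum_j\underline p_jJ_j^2\le L^2\sum_j\frac{(p_j-p_j')^2}{\underline p_j}.
\]
Moreover, $\alpha(\cdot)$ has a moderate Lipschitz constant.
\end{lemma}
\begin{proof}
Along the segment $\alpha'+t(\alpha-\alpha')$, put $J_j^2\coloneqq\int_0^1\theta_j^2\,dt$.
The first two bounds follow from Lemma~\ref{lem:deriv}. Adding~\eqref{eq:opt} for the
two minimizers gives $\sum_jp_j'\dot\nu_j(0)\le\sum_jp_j\dot\nu_j(1)$. With
$d_j=\nu_j-\nu_j'$, this can be written as
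\[
 \sum_j\Bigl(p_j'\bigl[\dot\nu_j(0)-d_j\bigr]+p_j\bigl[d_j-\dot\nu_j(1)\bigr]\Bigr)
 \le\sum_j(p_j-p_j')d_j .
\]
Both square brackets are nonnegative by concavity, and their sum is
$-\int_0^1\ddot\nu_j\,dt\ge J_j^2/L$. Hence
$\sum_j\underline p_jJ_j^2\le L\sum_j|p_j-p'_j|J_j$, and the Cauchy--Schwarz inequality
gives the third bound. The last claim follows from
$J_j^2\ge\delta^{O(1)}\sum_i(\alpha_{ij}-\alpha_{ij}')^2$.
\end{proof}

\subsection{The proximal step}

Let $\mathcal B$ be the set of pairs $(y,\pi)$ with $y_k\in[\delta,1]$,
$\pi_k\in\Delta_k$ and
\begin{equation}\label{eq:ball}
 |\ln(y_k/y_k^-)|\le\frac1{10L},\qquad|\ln(\pi_{kj}/\pi_{kj}^-)|\le1 .
\end{equation}
We define a map $\mathcal F\colon(y,\pi)\mapsto(y^+,\pi^+)$ on $\mathcal B$. Compute
$p$ by~\eqref{eq:psx}, and let $z=(y,\pi,\alpha(p))$. With $x,\ell,\beta_k,m_k$
evaluated at $z$, let $\pi_k^+$ solve~\eqref{eq:rowC} for
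\begin{equation}\label{eq:bk}
 b=b_k\coloneqq\ln x+\ell+\frac{y_k^-}{y_k}\beta_k^- ,
\end{equation}
and let $\ln y_k^+$ be the projection onto $[-L,0]$ of
\begin{equation}\label{eq:yk}
 \ln y_k^--\frac1{C_1}\bigl(m_k+\pi_k^\T\beta_k-(\pi_k^-)^\T\beta_k^-\bigr).
\end{equation}
For two points of $\mathcal B$, put
\[
 d_1^2\coloneqq\sum_ky_k^-\Bigl(\ln\frac{y_k}{y_k'}\Bigr)^2,\qquad
 d_2^2\coloneqq\sum_{k,j}y_k^-\pi_{kj}^-\Bigl(\ln\frac{\pi_{kj}}{\pi_{kj}'}\Bigr)^2,
 \qquad d\coloneqq\sqrt\kappa\,L\,d_1+d_2 .
\]

\begin{lemma}\label{lem:contr}
The image of $\mathcal F$ satisfies~\eqref{eq:ball} with both right-hand sides
halved. If the absolute constant $\kappa$ is large enough, $\mathcal F$ is
$1/2$-Lipschitz for the metric $d$.
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ in this proof do not depend on $\kappa$. First,
\[
 |\ln(y_k^+/y_k^-)|\le\frac{4L+4\kappa L^3}{C_1}\le\frac1{20L}.
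\]
The supergradients of $\sigma_k$ lie in $W_k$. So the optimality conditions
of~\eqref{eq:rowC} give $v\in W_k$ and $\lambda\in\R$ such that
$\ln\pi_{kj}^+=\max\{\ln\delta,\ \ln\pi_{kj}^-+t_j+\lambda\}$, where
\[
 (C_2+1)t_j=v_j+\ln x_j+\ell_j-\ell_j^--\ln\pi_{kj}^-
 +\Bigl(\frac{y_k^-}{y_k}-1\Bigr)\beta_{kj}^- .
\]
Since $|y_k^-/y_k-1|\le0.11/L$, we have $|t_j|\le11/\kappa+0.22\le1/4$. Suppose that
$\pi_k^+\ne\pi_k^-$. Then some entries increase and some decrease. If entry $j$
increases, it exceeds $\delta$. For every decreasing entry $j'$, we therefore get
\[
 \ln(\pi_{kj}^+/\pi_{kj}^-)-\ln(\pi_{kj'}^+/\pi_{kj'}^-)\le t_j-t_{j'}\le1/2 .
\]
The two logarithms have opposite signs, so each is at most $1/2$ in absolute value.
This proves the first claim.

Now take two points of $\mathcal B$. Write $[f]$ for the difference between the two
values of a quantity $f$, and $d_1^+,d_2^+,d^+$ for the distances between the images.
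For $f\in\R^n$, put $\|f\|_-^2=\sum_jp_j^-f_j^2$, and note that
$\sum_{k,j}y_k^-\pi_{kj}^-f_j^2\le\|f\|_-^2$. On $\mathcal B$, the entries of $y$,
$\pi$ and $p$ are within an absolute factor of their values at $z^-$. Thus
\[
 |[p_j]|=O\Bigl(\sum_ky_k^-\pi_{kj}^-\bigl(|[\ln y_k]|+|[\ln\pi_{kj}]|\bigr)\Bigr),
\]
and the Cauchy--Schwarz inequality gives $\sum_j[p_j]^2/p_j^-=O((d_1+d_2)^2)$.
Lemma~\ref{lem:sens} then yields
\begin{equation}\label{eq:resp}
 \|[\ln x]\|_-+\|[\ell]\|_-=O(L^2)(d_1+d_2).
\end{equation}

Adding~\eqref{eq:opt} for the two instances of~\eqref{eq:rowC} gives
$(C_2+1)[\pi_k^+]^\T[\ln\pi_k^+]\le[\pi_k^+]^\T[b_k]$. By the mean value theorem and
the first claim, $[\pi_{kj}^+]=\tilde\pi_{kj}[\ln\pi_{kj}^+]$ with $\tilde\pi_{kj}$
within an absolute factor of $\pi_{kj}^-$. Hence
\[
 \sum_j\pi_{kj}^-[\ln\pi_{kj}^+]^2=O(C_2^{-2})\sum_j\pi_{kj}^-[b_{kj}]^2 .
\]
We multiply by $y_k^-$, sum over $k$, and use~\eqref{eq:bk}, \eqref{eq:resp} and
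$|\beta_{kj}^-|\le2\kappa L^3$. The result is
\[
 d_2^+=O(1/\kappa)(d_1+d_2)+O(L)\,d_1 .
\]

Next, the varying part of~\eqref{eq:yk} is
\[
 m_k+\pi_k^\T\beta_k=\sigma_k(\pi_k)+\pi_k^\T(\ln x-\ell)+(C_2-1)\pi_k^\T\ln\pi_k .
\]
For fixed $x$ and $\ell$, it is $O(\kappa L^3)$-Lipschitz on $\Delta_k$ in the
$\ell_1$-norm, and $\|[\pi_k]\|_1^2=O(\sum_j\pi_{kj}^-[\ln\pi_{kj}]^2)$. For fixed
$\pi_k$, its squared change is $O(\sum_j\pi_{kj}^-[\ln x_j-\ell_j]^2)$. Projection is
nonexpansive, so~\eqref{eq:resp} gives
\[
 d_1^+=O\bigl(\kappa L^3d_2+L^2(d_1+d_2)\bigr)/C_1=O\bigl(1/(\kappa L)\bigr)(d_1+d_2).
\]
Altogether, $d^+=O(\kappa^{-1/2})(d_1+d_2)+O(L)d_1=O(\kappa^{-1/2})\,d$.
\end{proof}

We fix such a $\kappa$. Since $\mathcal B$ is compact, $\mathcal F$ has a unique fixed
point $(\hat y,\hat\pi)$. We call $\hat z=(\hat y,\hat\pi,\alpha(\hat p))$ the
\emph{successor} of $z^-$.

\begin{prop}\label{prop:step}
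The successor is computable in $O(L^3)$ rounds. For every test state $z^\circ$,
\begin{equation}\label{eq:step}
 G(\hat z,z^\circ)\le D(z^\circ,z^-)-D(z^\circ,\hat z).
\end{equation}
\end{prop}
\begin{proof}
The minimizer of~\eqref{eq:rowC} is $1$-Lipschitz in $b$, by strong convexity.
Together with Lemma~\ref{lem:pack} and the moderate Lipschitz constants on $Z$, this
shows that each value of $\mathcal F$ is computable in $O(L^2)$ rounds. We iterate
$\mathcal F$ from $(y^-,\pi^-)$, with errors that are a sufficiently high power of
$\delta$. The iterates stay in $\mathcal B$ because of the margin in
Lemma~\ref{lem:contr}. Each iteration halves the distance $d$ to the fixed point, up
to the evaluation error. The metric $d$ and the Euclidean metric agree within
moderate factors, so $O(L)$ iterations reach any fixed power of $\delta$. A last
application of Lemmas~\ref{lem:pack} and~\ref{lem:sens} gives $\alpha(\hat p)$.

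To prove~\eqref{eq:step}, we drop the hats and put
$H\coloneqq\nabla\omega(z)-\nabla\omega(z^-)$. By~\eqref{eq:grad}, the projection
in~\eqref{eq:yk} means that
\[
 (y_k-y_k^\circ)m_k\le H_{y_k}(y_k^\circ-y_k).
\]
Condition~\eqref{eq:opt} for~\eqref{eq:rowC}, multiplied by $y_k$, gives
\[
 y_k\bigl(M_k(\pi_k^\circ;z)-m_k\bigr)
 \le(y_k\beta_k-y_k^-\beta_k^-)^\T(\pi_k^\circ-\pi_k)=H_{\pi_k}^\T(\pi_k^\circ-\pi_k).
\]
The same condition for~\eqref{eq:Phi}, with the last formula in~\eqref{eq:grad}, gives
\[
 \gamma(\alpha)-\gamma(\alpha^\circ)+x^\T(s^\circ-s)\le H_\alpha^\T(\alpha^\circ-\alpha).
\]
Adding all these inequalities, we obtain
\[
 G(z,z^\circ)\le H^\T(z^\circ-z)=D(z^\circ,z^-)-D(z^\circ,z)-D(z,z^-).
\]
Finally, $D(z,z^-)\ge0$ by Lemma~\ref{lem:convex}.
\end{proof}

\subsection{Complexity of the method}

The complete method is as follows.
\begin{enumerate}
\item Rescale the variables, set aside the rows with $W_k=\emptyset$, and start from $z^0$.
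\item For $t=1,\dots,T$, let $z^t\in Z$ approximate the successor $\hat z^t$ of $z^{t-1}$.
\item Return $x^{\rm out}\coloneqq2\delta e+\frac1T\sum_{t=1}^Tx^t$, expressed in the
original units.
\end{enumerate}
We take $T=O(L^5/\eps)$ so large that $D(z^\circ,z^0)/T\le\eps/20$ for all test states,
as allowed by Lemma~\ref{lem:convex}. The accuracy in Step~2 is a fixed power of
$\delta$, chosen so that
\begin{equation}\label{eq:acc}
 \|x^t-\hat x^t\|_\infty\le\delta,\qquad
 |D(z^\circ,z^t)-D(z^\circ,\hat z^t)|\le\delta\quad\forall z^\circ\in Z .
\end{equation}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:main} holds and $0<\eps\le1/2$. The method stops after
\[
 O\bigl(\eps^{-1}\ln^8(N/\eps)\bigr)
\]
rounds. In each round, every row solves at most one row problem, to accuracy
$(\eps/N)^{O(1)}$. If~\eqref{prob} is feasible, the output is an $\eps$-solution. All
implied constants are absolute.
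\end{thm}
\begin{proof}
By Proposition~\ref{prop:step}, the number of rounds is $O(TL^3)$. Suppose that the
system is feasible. Summing~\eqref{eq:step} and using~\eqref{eq:acc} and $D\ge0$, we
find
\[
 \frac1T\sum_{t=1}^TG(\hat z^t,z^\circ)\le\frac{D(z^\circ,z^0)}T+\delta\le\frac\eps{10}
\]
for every test state. Let $\bar x=\frac1T\sum_t\hat x^t$. Proposition~\ref{prop:gap} gives
\[
 a^\T\bar x\le1+\eps/5\quad(a\in U_i),\qquad
 \exp(v)^\T\bar x\ge1-\eps/5\quad(v\in W_k)
\]
for all rows. The first family implies $\bar x\le3e$. Also,
$\bar x+\delta e\le x^{\rm out}\le\bar x+3\delta e$ by~\eqref{eq:acc}. Hence
$a^\T x^{\rm out}\le1+\eps/5+3N\delta\le1+\eps$ for every packing scenario.

Now let $c\in V_k$ for any $k\in K$. If some $c_j>1/\delta$, then $c^\T x^{\rm out}\ge1$.
Otherwise the vector with entries $v_j=\ln\max\{c_j,\delta\}$ lies in $W_k$, and
\[
 c^\T x^{\rm out}\ge(\exp(v)-\delta e)^\T\bar x\ge1-\eps/5-3N\delta\ge1-\eps.\qedhere
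\]
\end{proof}

\begin{remark}
An output that is not an $\eps$-solution proves that~\eqref{prob} is infeasible.
Objectives can therefore be handled by bisection, since an upper bound on a
worst-case cost is a packing row and a lower bound on a worst-case revenue is a
covering row. Dividing an $\eps$-solution by $1+\eps$ makes all packing rows hold
exactly, and dividing it by $1-\eps$ does the same for the covering rows.
\end{remark}

\section{Applications}\label{sect:app}

We now bound the total work for separable sets, and then extend the method to
general robust linear constraints with a weaker error guarantee.

\subsection{Nearly linear time for separable sets}

\begin{dfn}
A packing row is separable if $U_i=\{a\ge0\mid\sum_j\phi_j(a_j)\le1\}$ for closed convex
nondecreasing functions $\phi_j\colon\R_+\to[0,\infty]$. A covering row is separable if
\[
 \{v\mid\exp(v)\ge c\text{ for some }c\in V_k\}=\Bigl\{v\Bigm|\sum_j\phi_j(v_j)\le1\Bigr\}
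\]
for closed convex nonincreasing functions $\phi_j\colon\R\to[0,\infty]$.
\end{dfn}

The functions $\phi_j$ may differ between rows. We count an arithmetic operation, a
comparison, or an evaluation of $\exp$, $\ln$ or one $\phi_j$ as one operation on real
numbers. The next lemma uses the classical technique of selection in sorted
lists~\cite{FJ82}. Its point is that no bound on the slopes of the $\phi_j$ is needed.

\begin{lemma}\label{lem:knap}
Let $\Gamma\ge2$ and $0<\zeta<1$. For $j=1,\dots,m$, let $\psi_j$ be convex and
$\Gamma$-Lipschitz on a compact interval of length at most $\Gamma$, and let
$\phi_j\ge0$ be closed, convex and monotone there, in a known direction. If
\[
 \min\Bigl\{\sum_j\psi_j(t_j)\Bigm|\sum_j\phi_j(t_j)\le1\Bigr\}
\]
is feasible, then a feasible point with value within $\zeta$ of the optimum can be
found with $O(m\ln^2(m\Gamma/\zeta))$ operations and evaluations of the $\psi_j$.
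\end{lemma}
\begin{proof}
After reflections, all $\phi_j$ are nondecreasing. Divide each interval into $R$ equal
cells, where $R$ is the least power of two above $(m+1)\Gamma^2/\zeta$. Rounding an
optimal point down to the grid preserves feasibility and loses at most $m\Gamma^2/R$.

Call the decrease of $\psi_j$ across a cell its gain, and the increase of $\phi_j$ its
cost. Along each interval, gains are nonincreasing and costs are nondecreasing. By
binary search, discard the cells with nonpositive gain or with $\phi_j=\infty$ at the
right end. Order the other cells by the ratio of cost to gain, breaking ties by $j$
and then by position. Starting from the left endpoints, take cells in this order as
long as the constraint holds. This selects an initial segment of each interval, and
hence a feasible grid point. It differs from the optimal fractional knapsack solution
by at most one cell, so it loses at most a further $\Gamma^2/R$.

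It remains to find where the selection stops. Take as pivot the weighted median of
the middle cells of the $m$ undecided ranges, with the lengths of the ranges as
weights. Locate it in each list by binary search. Costs telescope within a list, so
we obtain the total cost of all cells up to the pivot. We then either accept all
these cells or reject all cells from the pivot on. This decides at least a quarter of
the undecided cells. There are $O(\ln(mR))$ such steps, each of cost $O(m\ln(mR))$.
\end{proof}

\begin{thm}\label{thm:time}
If, in addition to the hypotheses of Theorem~\ref{thm:main}, all rows are separable,
then the method can be implemented with $O(N\eps^{-1}\ln^{11}(N/\eps))$ operations.
\end{thm}
\begin{proof}
It suffices to solve a row problem with $m$ variables in $O(mL^3)$ operations, since
the other work is $O(N)$ per round. The set $W_k$ is nonempty exactly when
$\sum_j\phi_j(L)\le1$, and Lemma~\ref{lem:knap} evaluates $\sigma_k$ directly.

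The other two problems need one more scalar variable, which we find by ternary
search. Suppose that a convex function is evaluated with error $\zeta$. By convexity,
discarding a third of the interval raises its minimum by at most $2\zeta$. If the
interval and the Lipschitz constant are moderate, then $O(L)$ evaluations with
$\zeta=\delta^{O(1)}$ minimize it within any fixed power of $\delta$.

For~\eqref{eq:rowP}, put $\psi_j(t)=b_jt-r_j\ln t$. We must minimize
\[
 w+\min_{a\in U_i}\sum_j\psi_j(\delta+wa_j)\qquad\text{over }w\in[0,1].
\]
This function has a moderate Lipschitz constant. It is convex because the set of
pairs $(w,wa)$ is convex. Lemma~\ref{lem:knap} evaluates it, since
$U_i\subseteq[0,1]^m$. The objective of~\eqref{eq:rowP} is strongly convex with
modulus $\delta^{O(1)}$, so a nearly optimal point is close to the minimizer.

For~\eqref{eq:rowC}, consider
\[
 \mathcal L(\pi;v,\lambda)=\lambda+\sum_j\bigl((v_j+b_j-\lambda)\pi_j-(C_2+1)\pi_j\ln\pi_j\bigr),
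 \qquad\pi\in[\delta,1]^m .
\]
By the minimax theorem and Lagrange duality, the negative of the optimal value is
\[
 \min_{\lambda\in\R}\min_{v\in W_k}\Bigl\{\lambda+\sum_j\psi(v_j+b_j-\lambda)\Bigr\},\qquad
 \psi(t)\coloneqq\max_{\delta\le u\le1}\{tu-(C_2+1)u\ln u\}.
\]
The function $\psi$ is convex and $1$-Lipschitz. Its derivative is the maximizing $u$,
namely $\exp(t/(C_2+1)-1)$ projected onto $[\delta,1]$. It follows that we may restrict
$\lambda$ to $|\lambda|\le\|b\|_\infty+(C_2+2)L$. Ternary search and Lemma~\ref{lem:knap}
give a pair $(v,\lambda)$ that is optimal within $\zeta$. At the solution
of~\eqref{eq:rowC}, $\mathcal L(\cdot;v,\lambda)$ is at least the optimal dual value.
By strong concavity, its explicit maximizer is therefore within $\sqrt{2\zeta}$ of
that solution. Projecting this maximizer onto $\Delta_k$ takes $O(mL)$ operations by
sorting, and does not increase the distance.
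\end{proof}

\begin{cor}\label{cor:omega}
Let $0<\eps\le1/2$, and suppose that~\eqref{prob} is feasible and every variable occurs
in a packing row. Let each row have its own set $\Omega(a^0,\tau,A)$, with $\tau\ge0$, a
nonsingular diagonal matrix $A$, and an $\ell_p$-norm, $1\le p\le\infty$. Then an
$\eps$-solution is found in $O(N\eps^{-1}\ln^{11}(N/\eps))$ operations, with a constant
independent of all $a^0$, $\tau$, $A$ and $p$.
\end{cor}
\begin{proof}
For $\tau>0$ and $p<\infty$, put $g_j=(|A_{jj}|g/\tau)^p$. Otherwise let $g_j$ be $0$ where
$|A_{jj}|g\le\tau$ and $\infty$ elsewhere. Then $\Omega=\{a>0\mid\sum_jg_j(a_j/a_j^0)\le1\}$.
A covering row is separable with $\phi_j(v)=g_j(\min\{1,\exp(v)/a_j^0\})$. In a packing
row we may add all nonnegative vectors lying below a scenario, as this does not change
the constraint. The row is then separable with $\phi_j(a)=g_j(\max\{1,a/a_j^0\})$.
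Finally, $g(1+t)\le t\le g(2+2t)$ for $t\ge0$, so we can take
$\mu_{ij}=2(1+\tau/|A_{jj}|)a_j^0$. Proposition~\ref{prop:omega} and
Theorems~\ref{thm:main} and~\ref{thm:time} now apply.
\end{proof}

\begin{remark}
The particular form of $g$ was used only to obtain $\mu_{ij}$ explicitly. Given these
numbers, the same proof applies to any convex $g\ge0$ on $(0,\infty)$ that vanishes at $1$,
tends to infinity at both ends, and can be evaluated in one operation. For covering rows,
$g\circ\exp$ must also be convex. An example is $g(t)=t+1/t-2$. Budgeted sets and
axis-parallel ellipsoids with nonnegative centers also give separable packing rows.
\end{remark}

\subsection{Constraints with arbitrary signs}

If the size of the terms in each row is bounded at some solution, neither signs nor
geometric convexity are needed. The error is then measured against that bound.

\begin{cor}\label{cor:signs}
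Consider the system $x\ge0$, $a^\T x\le b_i$ for all $a\in U_i$ and $i\in I$. Let each
$U_i\subset\R^{S_i}$ be nonempty, compact and convex, with $|a|\le\bar a^i$ on $U_i$ for a
given $\bar a^i>0$. Suppose that numbers $B_i>0$ are given such that some feasible $x^*$
has $(\bar a^i)^\T x^*\le B_i$ for all $i$. Let $N=\sum_i|S_i|$ and $0<\eps\le1/2$. Then
$O(\eps^{-1}\ln^8(N/\eps))$ rounds suffice to find $x\ge0$ with
$a^\T x\le b_i+7\eps B_i$ for all $a\in U_i$ and $i\in I$.
\end{cor}
\begin{proof}
Feasibility gives $b_i\ge-B_i$. Replacing $b_i$ by $\min\{b_i,B_i\}$ keeps $x^*$ feasible,
so we may assume $|b_i|\le B_i$. Introduce $u_i\ge0$ and replace row $i$ by
\[
 (a+3\bar a^i)^\T x+u_i\le b_i+3B_i\quad\forall a\in U_i,\qquad
 3(\bar a^i)^\T x+u_i\ge3B_i .
\]
These constraints hold at $x^*$ with $u_i=3B_i-3(\bar a^i)^\T x^*$. The packing
coefficients of $x$ lie between $2\bar a^i$ and $4\bar a^i$, and the covering rows are
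deterministic. After dividing by the right-hand sides and dropping unused variables,
Assumption~\ref{as:main} holds. For an $\eps$-solution, subtracting the two inequalities
gives $a^\T x\le b_i+\eps(b_i+6B_i)\le b_i+7\eps B_i$.
\end{proof}

\section{Conclusion}\label{sect:conc}

We have shown that, under Assumption~\ref{as:main}, the number of rounds needed for
robust packing and covering is $1/\eps$ up to logarithmic factors, whatever the size and
shape of the uncertainty sets. The model based on $t-\ln t-1$ fits both types of
constraint because it is convex in the parameters and in their logarithms. With a
diagonal matrix and an $\ell_p$-norm, it can be solved to relative accuracy $\eps$ in
time nearly linear in $N/\eps$ at every uncertainty level.

For nonseparable sets, including the model with a general matrix $A$, we bound the number
of row problems but not the cost of each one. The constants and logarithmic powers are
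large, and we have not tested the method numerically. We also leave open whether the
geometric convexity of the covering sets can be dropped without the bounds required in
Corollary~\ref{cor:signs}.

\end{document}
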